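# Observing Faster Than Acting: From Square-Root to Logarithmic Regret in Sampled-Data LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear–quadratic regulation (LQR) of a continuous-time system whose drift matrices and nondegenerate noise covariance are all unknown. Each input is held for time $h$, the state is observed every $\delta=h/k$, and regret is measured against the best controller with the same hold. Observations between updates are useless to a controller that knows the system. We show that they change the order of regret for one that does not.

Consider a compact class of systems with nonempty interior, a known common stabilizing gain, and input matrices of full column rank. Uniformly over small $h$, all $k$, and large horizons $T$, its minimax regret is of order
$$
\frac{\log\bigl(1+(h-\delta)\sqrt T\bigr)}{h-\delta}.
$$
This is $\sqrt T$ with one observation per hold and logarithmic in $T$ with two. Without the rank condition, we give matching instance-dependent bounds. For a fixed hold of any length with $k\ge2$, we find the exact local minimax coefficient of $\log T$, assuming stabilizability, no aliasing, and an optimal gain of full row rank.

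The mechanism extends to continuously observed control-affine diffusions on the torus. If the hold is short and optimal feedbacks are uniformly not confined to a hyperplane, a deterministic greedy learner has regret bounded at the cumulative rate of nonparametric regression.

## 1 Introduction

A digital controller for a continuous-time plant runs on two clocks. One sets how long each input is held, and the other sets how often the state is measured. When the plant is known, the optimal input depends only on the state at the update time. Learning theory therefore usually identifies the two clocks.

Yao and Zhu (2026) distinguish these time scales in offline learning. In their motivating experiment, each input is held across many observations and the resolution used for training is a design variable. Their guarantees for one-batch policy iteration require independent off-policy samples that cover the state–input space.

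A controller that generates its own data normally pays for such coverage. Under $u=-Kx$, the models $(A,B)$ and $(A+\Delta K,B+\Delta)$ have the same closed loop but generally different optimal gains (Polderman, 1986). Telling them apart requires departing from the feedback law.

Two literatures address this obstruction. Online learning quantifies its price. With both matrices unknown, regret in discrete-time LQR is of order $\sqrt T$ up to logarithms (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020). Square-root upper bounds also hold in continuous time (Shirani Faradonbeh and Shirani Faradonbeh, 2023; Zhou et al., 2025). Ziemann and Sandberg (2025) trace the lower bound to singular Fisher information under the optimal policy.

Polylogarithmic regret is known under additional structure:

- one system matrix is known, with a rank condition when that matrix is $A$ (Cassel et al., 2020; Jedra and Proutiere, 2022);
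- a time-varying finite-horizon gain makes the system identifiable (Basei et al., 2022);
- an output-feedback controller is persistently exciting (Lale et al., 2020);
- the input penalty is singular, in suitable cases (Vignola et al., 2026).

System identification offers a different remedy. Sampling the output faster than the input can make a closed loop identifiable without a test signal (Sun et al., 2001; Wang et al., 2004). That idea is the starting point here. Those works do not address regret, and the effect must vanish as the two clocks approach each other. This leads to our question: **How does the optimal regret of continuous-time LQR depend on the holding and observation intervals, and when does holding remove the need to explore?**

A held input becomes stale. As noise moves the state, the input departs from the feedback law, and an intermediate observation records the response. The optimal held controller makes the same departure, so this excitation creates no regret. Our contributions are as follows.

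- **Matching regret bounds.** For short holds, a compact model class, and a known stabilizing gain, a single excitation level $\lambda$ determines the regret. One algorithm attains order $\lambda^{-1}\log(1+\lambda\sqrt T)$ without knowing $\lambda$. For large $T$, no algorithm improves on this order throughout a small neighborhood of any instance.
- **Logarithmic regret with all parameters unknown.** In that setting, if $B$ has full column rank, then $\lambda\asymp h-\delta$. One additional observation per hold changes the minimax regret from $\sqrt T$ to $\log T$.
- **The exact constant.** For a fixed hold, under stabilizability, rank, and no-aliasing conditions, we identify the local minimax coefficient of $\log T$. Certainty equivalence attains it without injected noise.
- **Nonlinear dynamics.** Under continuous observation and a nondegeneracy condition on optimal feedbacks, short holds reduce online control of control-affine diffusions on the torus to drift regression.

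Throughout, the benchmark has the same hold as the learner. We do not claim logarithmic regret against a controller that updates continuously.

## 2 Problem Formulation and Algorithm

### 2.1 Sampled-data control with two clocks

The state $X_t\in\mathbb R^d$ and input $u(t)\in\mathbb R^m$ satisfy
$$
dX_t=(AX_t+Bu(t))\,dt+\Gamma\,dW_t,\qquad X_0=0,\qquad \Sigma=\Gamma\Gamma^\top\succ0. \tag{1}
$$
The parameter $\theta=(A,B,\Sigma)$ is unknown, and the cost weights $Q,R\succ0$ are known. Write $|x|_M^2=x^\top Mx$. Matrix norms are Frobenius norms. Put
$$
A_s=e^{As},\qquad B_s=\int_0^se^{At}B\,dt,\qquad \Sigma_s=\int_0^se^{At}\Sigma e^{A^\top t}dt .
$$

**Data model.** Fix $h>0$ and an integer $k\ge1$. Let $\delta=h/k$ and $\eta=h-\delta$. During period $n$, the interval $[nh,(n+1)h)$, the input equals $u_n$. A policy chooses $u_n$ from $X_0,X_\delta,\dots,X_{nh}$ and an independent random seed. It does not observe accumulated costs. We write $x_n=X_{nh}$ and take horizons $T\in h\mathbb N$.

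If $(A_h,B_h)$ is stabilizable, the discrete-time Riccati equation provides $P\succ0$, $H\succeq R$, a gain $K_\theta$, and a number $J_\theta$ such that
$$
\mathbb E\Big[\int_{nh}^{(n+1)h}\!\big(|X_t|_Q^2+|u_n|_R^2\big)dt+|x_{n+1}|_P^2\,\Big|\,x_n,u_n\Big]
=|x_n|_P^2+hJ_\theta+h|u_n+K_\theta x_n|_H^2 . \tag{2}
$$
Thus $u_n=-K_\theta x_n$ attains the optimal average cost $J_\theta$, whatever the value of $k$. The gain does not depend on $\Sigma$. Regret is
$$
\operatorname{Reg}_\theta(T)=\mathbb E_\theta\int_0^T\big(|X_t|_Q^2+|u(t)|_R^2\big)dt-TJ_\theta . \tag{3}
$$

### 2.2 The excitation created by holding

Let $z_j=(X_{j\delta},u_{\lfloor j/k\rfloor})$, $D=\delta^{-1}[A_\delta-I\;\;B_\delta]$, and $\bar\Sigma=\Sigma_\delta/\delta$. The matrix $D$ is the mean-increment drift used by Yao and Zhu. The observations obey the exact regression
$$
X_{(j+1)\delta}-X_{j\delta}=\delta Dz_j+\varepsilon_j,\qquad \varepsilon_j\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\delta\bar\Sigma). \tag{4}
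$$
Least squares on a stretch of data gives
$$
\widehat D=D+\Big(\sum_j\varepsilon_jz_j^\top\Big)V^{-1},\qquad V=\delta\sum_jz_jz_j^\top . \tag{5}
$$
We count the estimation error as infinite if $V$ is singular.

There is *no aliasing* if all eigenvalues of $A$ have imaginary parts in $(-\pi/\delta,\pi/\delta)$. In that case the principal logarithm recovers the drift:
$$
\begin{pmatrix}A&B\\0&0\end{pmatrix}=\frac1\delta\log\left(I+\delta\begin{pmatrix}D\\0\end{pmatrix}\right). \tag{6}
$$
Let $\mathcal K(D)=K_\theta$ be the gain obtained from (6) and the Riccati equation. We write $\mathcal K'[\Delta]$ for its derivative in direction $\Delta$.

Under $u_n=-Kx_n$, the combination $u+KX$ vanishes at update times. Between updates,
$$
u_n+KX_{nh+s}=K(X_{nh+s}-x_n), \tag{7}
$$
which has covariance approximately $sK\Sigma K^\top$. The observed offsets $s=0,\delta,\dots,h-\delta$ average to $\eta/2$. We therefore define the excitation levels
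$$
\lambda(K)=(h-\delta)\,\lambda_{\min}(KK^\top),\qquad \lambda_\theta=\lambda(K_\theta). \tag{8}
$$

### 2.3 Certainty equivalence with probing on demand

**Assumption 1 (Model class and initialization).** The parameter belongs to a known compact set $\Theta$ on which $\Sigma\succ0$. A gain $K_0$ is known such that $A-BK_0$ is Hurwitz throughout $\Theta$.

For an estimate $\widehat D$, set $\mathcal K(\widehat D)=K_0$ if its computation is undefined or returns a gain of norm above a threshold $\kappa$. Let $\xi_n$ be independent $\mathcal N(0,I_m)$ vectors.

**Algorithm 1.** *Input:* $K_0$, $T$, and constants $C_0,r,\kappa$.

1. For time $t_0=h\lceil C_0\log T/h\rceil$, apply $u_n=-K_0x_n+\xi_n$. Fit $\widehat D_0$ and set $\bar K=\mathcal K(\widehat D_0)$.
2. For epochs $i=1,2,\dots$ of length $t_i=2^it_0$:
   - Let $K_i$ be the projection of $\mathcal K(\widehat D_{i-1})$ onto the ball of radius $r$ about $\bar K$.
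   - Set $\nu_i=t_i^{-1/2}$ if $\lambda(K_i)<t_i^{-1/2}$, and $\nu_i=0$ otherwise.
   - Apply $u_n=-K_ix_n+\sqrt{\nu_i}\,\xi_n$, and fit $\widehat D_i$ on this epoch.
3. If $|x_n|>T$ at any time after step 1, use $u_n=-K_0x_n$ from then on.

## 3 Regret and Temporal Resolution

Under Assumption 1, all constants depend only on $\Theta,K_0,Q,R$. In particular, they do not depend on $h$, $k$, or $T$.

### 3.1 Learning from one closed-loop batch

**Proposition 1 (Estimation under held feedback).** Under Assumption 1, there are $h_0,r_0,c,C>0$ with the following property. Let $\theta\in\Theta$, $h\le h_0$, and $k\ge1$. Let $K=K_0$ or $\|K-K_\theta\|\le r_0$. Apply $u_n=-Kx_n+\sqrt\nu\,\xi_n$, with $\nu\in[0,1]$, for time $t\in h\mathbb N$ from a state satisfying $|x_0|^2\le t$. If $\lambda(K)+\nu>0$, then for all $y>0$,
$$
\mathbb P\left(\|\widehat D-D\|^2>\frac{Cy}{t(\lambda(K)+\nu)}\right)\le C\big(e^{-y}+e^{-ct}\big). \tag{9}
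$$

Taking $\nu=0$ gives an offline consequence. If $k\ge2$ and $K_0$ has full row rank, a trajectory logged under the deterministic controller $K_0$ determines the continuous-time optimal gain to accuracy $O_p((ht)^{-1/2})$. By (6), there is no discretization bias.

### 3.2 Matching upper and lower bounds

Define
$$
\Psi(\lambda,T)=\frac{\log(1+\lambda\sqrt T)}{\lambda},\qquad \Psi(0,T)=\sqrt T .
$$

**Theorem 2 (Adaptive upper bound).** Under Assumption 1, there are constants $h_0,C$ and a choice of $C_0,r,\kappa$ such that Algorithm 1 satisfies
$$
\operatorname{Reg}_\theta(T)\le C\,\Psi(\lambda_\theta,T)
$$
for all $\theta\in\Theta$, $h\le h_0$, $k\ge1$, and $T\ge2$.

**Theorem 3 (Local lower bound).** Under Assumption 1, there are $h_0,T_0,c>0$ with the following property. Let $\theta_*\in\Theta$, $h\le h_0$, $k\ge1$, and $T\ge T_0$. Put $\mu=\lambda_{\theta_*}+T^{-1/2}$. Every policy satisfies
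$$
\sup_{\|\theta-\theta_*\|\le\sqrt\mu}\operatorname{Reg}_\theta(T)\ge c\,\Psi(\lambda_{\theta_*},T).
$$

On this ball, $|\sqrt{\lambda_\theta}-\sqrt{\lambda_{\theta_*}}|\le C\sqrt{h\mu}$, so $\Psi(\lambda_\theta,T)\asymp\Psi(\lambda_{\theta_*},T)$. The two bounds therefore match locally at every instance.

**Corollary 4 (Minimax regret).** Suppose also that $\Theta$ has nonempty interior and that every $B$ in $\Theta$ has full column rank. There are $h_0,T_0>0$ such that, uniformly over $h\le h_0$, $k\ge1$, and $T\ge T_0$,
$$
\inf_{\text{policies}}\ \sup_{\theta\in\Theta}\operatorname{Reg}_\theta(T)\asymp\Psi(h-\delta,T).
$$

*Proof.* As $h\to0$, $K_\theta$ converges uniformly to the continuous-time gain $R^{-1}B^\top P$, which has full row rank. Hence $\lambda_\theta\asymp h-\delta$. Apply Theorem 2 on $\Theta$ and Theorem 3 at an interior point. ∎

**Remark (The two regimes).** For $k=1$, the minimax regret is of order $\sqrt T$. For every $k\ge2$, it has that order until $T\asymp h^{-2}$ and then grows as $h^{-1}\log(h^2T)$. If $K_\theta$ lacks full row rank, some input direction is never used, and the local order remains $\sqrt T$ for all $k$.

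Proposition 1 and Theorem 2 are proved in Appendix B, and Theorem 3 in Appendix C.

### 3.3 The exact logarithmic coefficient

We now fix a hold that need not be small. Under the stationary optimal controller, let
$$
S=\mathbb E\,x_nx_n^\top,\qquad G=\frac1k\sum_{i=0}^{k-1}\mathbb E\,z_{nk+i}z_{nk+i}^\top,\qquad \|Z\|_\theta^2=\operatorname{tr}(Z^\top HZS).
$$
When $G\succ0$, define
$$
c^\star(\theta)=\mathbb E\,\big\|\mathcal K'[\bar\Sigma^{1/2}\,\Xi\,G^{-1/2}]\big\|_\theta^2, \tag{10}
$$
where $\Xi$ is a $d\times(d+m)$ matrix of independent standard normal entries. Let $\mathfrak R(T,\rho)$ be the minimax regret over the ball $\|\theta-\theta_*\|\le\rho$.

**Theorem 5 (Exact local minimax regret).** Fix $h>0$ and $k\ge2$. Suppose that at $\theta_*$ there is no aliasing, $(A_h,B_h)$ is stabilizable, and $K_{\theta_*}$ has full row rank. Then $G\succ0$, and:

(i) *Attainment.* On a sufficiently small known ball about $\theta_*$, a deterministic certainty-equivalent policy that does not know $T$ has $\operatorname{Reg}_\theta(T)=(c^\star(\theta)+o(1))\log T$, uniformly in $\theta$.

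(ii) *Optimality.*
$$
\lim_{\rho\downarrow0}\liminf_{T\to\infty}\frac{\mathfrak R(T,\rho)}{\log T}
=\lim_{\rho\downarrow0}\limsup_{T\to\infty}\frac{\mathfrak R(T,\rho)}{\log T}=c^\star(\theta_*).
$$

(iii) *Short holds.* If $(A,B)$ is stabilizable and $B$ has full column rank, the hypotheses hold for all small $h$. As $h\to0$, uniformly in $k\ge2$,
$$
(h-\delta)\,c^\star\longrightarrow 2\operatorname{tr}(P\Sigma PS)\,\operatorname{tr}\big(R^{-1}(K\Sigma K^\top)^{-1}\big), \tag{11}
$$
where $P,K,S$ on the right are their continuous-time values.

Since $h-\delta=h(1-1/k)$, for short holds one midpoint observation comes asymptotically within a factor of two of arbitrarily fast sensing. The proof is in Appendix D.

## 4 Nonlinear Control Guarantees

Holding also provides coverage without linearity, because an input chosen at one state is carried by the noise to every other state. On the torus $\mathbb T^d$, consider
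$$
dX_t=\big(f(X_t)+g(X_t)u(t)\big)dt+dW_t,
$$
with running cost $q(x)+|u|_R^2$ and continuous $q$. Inputs lie in a compact convex set $U$ and are held for time $h$. In this section the path of $X$ is observed continuously.

The unknown $\theta=(f,g)$ belongs to a known, uniformly bounded class $\mathcal M$ of Lipschitz functions. Let $\mathsf N(\epsilon)$ be the least size of a subset of $\mathcal M$ that is $\epsilon$-dense in the supremum norm. Regret is defined as in (3), using the optimal average cost for hold $h$.

**Theorem 6 (Control at the regression rate).** There is $h_0>0$ such that, for $h\le h_0$, the Bellman equation of each $\theta\in\mathcal M$ has a unique minimizing feedback $\pi_\theta$. Fix such an $h$, and suppose that for some $\sigma>0$,
$$
\int_{\mathbb T^d}\begin{pmatrix}1\\ \pi_\theta(x)\end{pmatrix}\begin{pmatrix}1\\ \pi_\theta(x)\end{pmatrix}^{\!\top}dx\succeq\sigma I\qquad\text{for all }\theta\in\mathcal M. \tag{12}
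$$
For every $\epsilon>0$ with $\mathsf N(\epsilon)<\infty$, a deterministic certainty-equivalent policy satisfies
$$
\sup_{\theta\in\mathcal M}\operatorname{Reg}_\theta(T)\le C\big(1+\log \mathsf N(\epsilon)+T\epsilon^2\big).
$$
Here $h_0$ depends only on $d,q,R,U$ and the uniform bound on $\mathcal M$. The constant $C$ depends also on $h$ and $\sigma$.

For a single input, (12) says that optimal feedbacks stay uniformly away from constants. For a Lipschitz parametrization by a bounded finite-dimensional set, the theorem gives regret $O(\log T)$. For a subset of a Hölder ball of smoothness $s\ge1$, we have $\log\mathsf N(\epsilon)\le C\epsilon^{-d/s}$. The regret is then $O(T^{d/(2s+d)})$, which is below $\sqrt T$ when $s>d/2$. We prove only an upper bound in this setting. The proof is in Appendix E.

## 5 Conclusion

For short holds, the gap $h-\delta$ between the two clocks determines how much exploration the optimal controller already performs. The resulting excitation level characterizes the local regret of sampled-data LQR, and a second observation per hold removes the square-root barrier when $B$ has full column rank.

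Our results assume exact state measurements, and the lower bounds use the fact that the noise covariance is unknown. Measurement noise, and nonlinear systems with finitely many observations per hold, are natural next cases.

## Appendix A. Basic Estimates and Regret Identities

The estimates below hold in two settings.

- In the *uniform setting*, Assumption 1 holds, $h\le h_0\le1$, and $\theta$ ranges over a small fixed neighborhood of $\Theta$.
- In the *fixed setting* of Theorem 5, $\theta$ ranges over a small ball about $\theta_*$, and constants may depend on $h$ and $k$.

The constants $c,C$ may change between lines. We write $\mathcal F_n$ for the history up to time $nh$.

### A.1 Smoothness and stability

For $s\le h$, we have $\|A_s-I\|+\|B_s\|\le Cs$ and $csI\preceq\Sigma_s\preceq CsI$. The conditional expected cost of a period is a nonnegative constant plus $h\ell(x_n,u_n)$, where
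$$
\ell(x,u)=\frac1h\int_0^h|A_sx+B_su|_Q^2\,ds+|u|_R^2\ge c(|x|^2+|u|^2).
$$

The linear map $\Sigma\mapsto\bar\Sigma$ has eigenvalues $\int_0^1e^{\delta at}dt$, where $a$ is a sum of two eigenvalues of $A$. These are nonzero when there is no aliasing. Together with (6), this makes $(D,\bar\Sigma)$ smooth local coordinates for $\theta$.

After division by $h$, the Riccati equation for $P$ and the Lyapunov equation for $S$ are smooth up to $h=0$, where they become their continuous-time versions. Their derivatives in the unknown matrix are invertible closed-loop Lyapunov operators. By the implicit function theorem, $P,H,J_\theta,K_\theta,S$ are smooth in $(D,\bar\Sigma)$, and $P,H,S,\bar\Sigma\succeq cI$. In the uniform setting, smoothness is joint with $(h,\delta)$ up to zero, so all bounds on derivatives are uniform.

At $h=\delta=0$, a perturbation $(\Delta K_\theta,\Delta)$ of $(A,B)$ leaves $A-BK_\theta$ unchanged at fixed gain. Differentiating the Riccati equation shows that the derivative of $P$ vanishes. Therefore
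$$
\mathcal K'\big[\Delta[K_\theta\;\,I]\big]=R^{-1}\Delta^\top P\qquad(h=\delta=0). \tag{13}
$$

The quadratic part of (2) is
$$
|A_hx+B_hu|_P^2=|x|_P^2+h|u+K_\theta x|_H^2-h\ell(x,u).
$$
Hence there is $r_0>0$ such that
$$
|(A_h-B_hK)x|_P^2\le(1-ch)|x|_P^2\qquad\text{if }\|K-K_\theta\|\le r_0. \tag{14}
$$
Suppose a policy uses adapted gains in this ball and Gaussian probing of variance at most one. Then $x_{n+1}$ is its conditional mean $y$ plus centered Gaussian noise of covariance at most $ChI$. For each integer $p\ge1$, Taylor's formula bounds its conditional moment by $|y|_P^{2p}+C_ph(1+|y|^{2p-2})$. By (14) and Young's inequality,
$$
\mathbb E\big[|x_{n+1}|_P^{2p}\mid\mathcal F_n\big]\le(1-ch)|x_n|_P^{2p}+C_ph. \tag{15}
$$

In the uniform setting, $A_h-B_hK_0=I+h(A-BK_0)+O(h^2)$. A continuous-time Lyapunov function thus gives $\|(A_h-B_hK_0)^n\|\le Ce^{-cnh}$.

### A.2 Regret controls the empirical design

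Define
$$
\mathcal L_\theta(t)=\mathbb E_\theta\,h\sum_{nh<t}|u_n+K_\theta x_n|_H^2 .
$$
A *block* is an interval $[t,t')$ whose endpoints are multiples of $h$. Let $V_{t,t'}=\delta\sum z_jz_j^\top$ and $\widehat S_{t,t'}=h\sum x_nx_n^\top$, with sums over the block.

**Lemma 7.** Every policy with finite expected cost satisfies
$$
\min\{\mathcal L_\theta(T/2),\,T/2\}-C\le\operatorname{Reg}_\theta(T)=\mathcal L_\theta(T)-\mathbb E|X_T|_P^2 . \tag{16}
$$
If $\tau=t'-t\ge1$ and $\mathcal L_\theta(t')\le M$, then
$$
\mathbb E\|V_{t,t'}-\tau G\|+\mathbb E\|\widehat S_{t,t'}-\tau S\|\le C\big(\sqrt{\tau(1+M)}+M\big). \tag{17}
$$

*Proof.* Summing (2) gives the equality in (16). Put $a_n=\mathbb E|x_n|_P^2$. Period $n$ has expected cost at least $c_1ha_n$ for a constant $c_1>0$. Let $n_*\le T/h$ be the last index with $c_1a_{n_*}\le J_\theta+1$. It exists because $a_0=0$. Each later period adds at least $h$ to the regret, so
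$$
\operatorname{Reg}_\theta(T)\ge\mathcal L_\theta(n_*h)+(T-n_*h)-C.
$$
The cases $n_*h\ge T/2$ and $n_*h<T/2$ give the inequality.

For (17), run the optimal controller with the same Brownian motion, and denote its variables by $x_n^\circ,z_j^\circ$. With $F=A_h-B_hK_\theta$ and $v_n=u_n+K_\theta x_n$,
$$
x_n-x_n^\circ=\sum_{l<n}F^{n-1-l}B_hv_l,\qquad \sum_{l\ge0}\|F^lB_h\|\le C.
$$
Within period $n$, $|z_j-z_j^\circ|\le C(|x_n-x_n^\circ|+|v_n|)$. Young's convolution inequality yields
$$
\mathbb E\Big[h\sum_{nh<t'}|x_n-x_n^\circ|^2+\delta\sum_{j\delta<t'}|z_j-z_j^\circ|^2\Big]\le CM.
$$
The optimal process is centered Gaussian. Its correlations and its deviation from stationarity decay exponentially in physical time. Its Gram matrices therefore have bias $O(1)$ and, by the Gaussian fourth-moment formula, entrywise variance $O(\tau)$. Cauchy–Schwarz now gives (17). ∎

## Appendix B. Proofs of the Upper Bounds

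### B.1 Proof of Proposition 1

**Step 1: Normalized regressors.** Put $\Lambda=\eta KK^\top+\nu I$ and
$$
\zeta_j=Lz_j:=\big(X_{j\delta},\ \Lambda^{-1/2}(u_{\lfloor j/k\rfloor}+KX_{j\delta})\big).
$$
Then $\|L\|^2\le C/(\lambda(K)+\nu)$. Write $j\delta=nh+s$ with $0\le s\le\eta$. We have $X_{j\delta}=A_sx_n+B_su_n+w_{n,s}$, where $w_{n,s}\sim\mathcal N(0,\Sigma_s)$ is independent of $(x_n,\xi_n)$. Since $sKK^\top\preceq\Lambda$,
$$
\zeta_j=\big(x_n,\ \Lambda^{-1/2}(\sqrt\nu\,\xi_n+Kw_{n,s})\big)+\varrho_j, \tag{18}
$$
where $\varrho_j$ is linear in $(x_n,\xi_n,w_{n,s}/\sqrt h)$ with coefficients of norm $O(\sqrt h)$.

**Step 2: The mean Gram matrix.** Let $F=A_h-B_hK$. Then $\|F^n\|\le Ce^{-cnh}$ and $\sigma_{\min}(F)\ge1-Ch$. Consequently,
$$
\|\operatorname{Cov}(x_n,x_{n'})\|\le Ce^{-ch|n-n'|},\qquad \operatorname{Cov}(x_n)\succeq cI\quad(nh\ge1).
$$
The two components of the main term in (18) are independent. The second has covariance at least $cI$ after averaging over a period, because the offsets average to $\eta/2$. For small $h_0$, the remainder cannot cancel this lower bound.

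Let $\widetilde V=\delta\sum\zeta_j\zeta_j^\top$. The initial state contributes at most $C|x_0|^2\le Ct$ to its mean. Thus $ctI\preceq\mathbb E\widetilde V\preceq CtI$ for all sufficiently large $t$. Bounded $t$ is covered by enlarging $C$ in (9).

**Step 3: Concentration.** Fix a unit vector $v$ and consider the Gaussian vector $Y=(\sqrt\delta\,v^\top\zeta_j)_j$. We claim that its covariance has bounded operator norm.

Take a unit vector $a$, with subvector $a^{(n)}$ in period $n$. By (18) and Cauchy–Schwarz,
$$
a^\top Y=\sum_n\alpha_n^\top x_n+\sum_n\omega_n,
$$
where the $\alpha_n$ are deterministic, the $\omega_n$ are mutually independent, and $|\alpha_n|^2+\operatorname{Var}\omega_n\le Ch|a^{(n)}|^2$. The covariance bound in Step 2 gives $\operatorname{Var}(a^\top Y)\le C$.

By Gaussian concentration for $|Y|$, for each fixed $\epsilon>0$ the quantity $|Y|^2=v^\top\widetilde Vv$ is within $\epsilon t$ of its mean except with probability $Ce^{-ct}$. Polarization over finitely many $v$ gives
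$$
\mathbb P(ctI\preceq\widetilde V\preceq CtI)\ge1-Ce^{-ct}.
$$

Finally, $\widehat D-D=(\sum\varepsilon_j\zeta_j^\top)\widetilde V^{-1}L$. Each entry of the sum is a martingale with conditionally Gaussian increments and predictable variation at most $C\|\widetilde V\|$. The probability that it exceeds $\sqrt{Cty}$ in absolute value while $\widetilde V\preceq CtI$ is at most $2e^{-y}$. This proves (9). ∎

### B.2 Proof of Theorem 2

**Step 1: Warm-up and safeguard.** Choose $\kappa$ to exceed $\|K_0\|$ and all $\|K_\theta\|$ by one. Smoothness and truncation give
$$
\|\mathcal K(\widehat D)-K_\theta\|\le C\min\{1,\|\widehat D-D\|\}.
$$
Take $r=r_0/2$. By Proposition 1, for large $C_0$ the event $\mathcal G=\{\|\bar K-K_\theta\|\le r\}$ fails with probability at most $CT^{-10}$.

First run the algorithm without its safeguard. On $\mathcal G$, every subsequent gain satisfies (14). By (15), all moments of $\mathbf 1_{\mathcal G}x_n$ are uniformly bounded. Moreover, $|x_n|_P^{12}+C(T-nh)$ is a nonnegative supermartingale after the warm-up on this event. Hence
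$$
\mathbb P\big(\mathcal G,\ |x_n|>T\text{ for some }t_0\le nh\le T\big)\le CT^{-11}.
$$

With the safeguard, $|u_n+K_0x_n|\le CT+|\xi_n|$ at all times. Stability of $K_0$ gives $\|x_n\|_{L^4}\le CT$. The random sum defining $\mathcal L_\theta(T)$ therefore has $L^2$ norm at most $CT^3$. By Cauchy–Schwarz, the two exceptional events contribute $O(1)$. The warm-up contributes $O(\log T)$.

It remains to study the unguarded epochs on $\mathcal G$. All expectations below are restricted to that event.

**Step 2: One epoch.** Let $e_i=\|K_i-K_\theta\|$ and $\mu_i=\lambda(K_i)+\nu_i$, with $\nu_0=1$. By construction, $t_i^{-1/2}\le\mu_i\le C$.

The squared norm of the state at the start of epoch $i$ exceeds $t_i$ with probability at most $C/t_i$. Otherwise Proposition 1 applies conditionally. Projection cannot increase the gain error on $\mathcal G$, so integrating (9) gives
$$
\mathbb E e_{i+1}^2\le\frac{C}{t_i}\big(1+\mathbb E\mu_i^{-1}\big)\le Ct_i^{-1/2}. \tag{19}
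$$
By (15) with $p=1$, epoch $i\ge1$ contributes to $\mathcal L_\theta$ at most
$$
C\big(1+t_i\mathbb Ee_i^2+t_i\mathbb E\nu_i\big)\le C\big(1+\mathbb E\mu_{i-1}^{-1}+t_i\mathbb E\nu_i\big). \tag{20}
$$

**Step 3: Probing switches off.** Write $\lambda=\lambda_\theta$. Always $\mu_i^{-1}+t_i\nu_i\le2\sqrt{t_i}$ for $i\ge1$. Suppose that $\lambda\sqrt{t_i}\ge4$.

The map $K\mapsto\sqrt{\lambda(K)}$ is $1$-Lipschitz. Thus $\lambda(K_i)<\lambda/4$ implies $e_i^2\ge\lambda/4$, which by (19) has probability at most $C/(\lambda\sqrt{t_i})$. Outside this event, $\nu_i=0$ and $\mu_i^{-1}\le4/\lambda$. Therefore, for every $i\ge1$,
$$
\mathbb E\mu_i^{-1}+t_i\mathbb E\nu_i\le C\min\{\sqrt{t_i},1/\lambda\}.
$$

Since $\lambda\le C$ and $\mu_0\ge1$, the same quantity bounds (20). Every epoch that starts before $T$ has $t_i\le2T$, and
$$
\sum_{t_i\le2T}\min\{\sqrt{t_i},1/\lambda\}\le C\int_0^{\sqrt T}\frac{dy}{1+\lambda y}=C\Psi(\lambda,T).
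$$
Also $\log T\le C\Psi(\lambda,T)$. The theorem follows from (16). ∎

## Appendix C. Proof of the Lower Bound

Following Simchowitz and Foster (2020), we turn a policy into an estimator by regressing its inputs on its states. We also use their perturbation direction. The information bound is a van Trees argument (Gill and Levit, 1995), used for LQR by Ziemann and Sandberg (2025).

### C.1 The cost of one block

Fix $\theta_*$ and matrices $\Delta_1,\dots,\Delta_p$. Put a prior on $\theta$ by setting
$$
\bar\Sigma=\bar\Sigma(\theta_*),\qquad D=D(\theta_*)+\sum_as_a\Delta_a,
$$
where the $s_a$ are independent with density $b^{-1}\cos^2(\pi s/2b)$ on $[-b,b]$. Let $\bar{\mathbb E}$ average over both the prior and the data. Define $Z_a=\mathcal K'[\Delta_a]$ at $\theta_*$, and
$$
\gamma=\sum_a\|Z_a\|_{\theta_*}^2,\qquad
\mathcal I(t)=\frac{\pi^2}{b^2}+\lambda_{\max}\Big(\big[\operatorname{tr}(\bar\Sigma^{-1}\Delta_a\,\bar{\mathbb E}V_{0,t}\,\Delta_{a'}^\top)\big]_{a,a'}\Big).
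$$

**Lemma 8.** In either setting of Appendix A, suppose $\|\Delta_a\|\le C$ and $\gamma\ge c$. For each $\epsilon\in(0,1)$ there are $b_\epsilon,C_\epsilon>0$ such that the following holds. If $b\le b_\epsilon$, $\mathcal L_\theta(t')\le M$ on the support of the prior, and $t'-t\ge C_\epsilon(1+M)$, then
$$
\bar{\mathbb E}\big[\mathcal L_\theta(t')-\mathcal L_\theta(t)\big]\ge(1-\epsilon)^6\,\frac{\gamma\,(t'-t)}{\mathcal I(t')}.
$$

*Proof.* Let $\mathcal E=\{\widehat S_{t,t'}\succeq(1-\epsilon)(t'-t)S(\theta_*)\}$. This event depends only on the observations. By (17) and continuity, it has probability at least $1-\epsilon$ for suitable $b_\epsilon,C_\epsilon$.

On $\mathcal E$, set $\widetilde K=-(h\sum u_nx_n^\top)\widehat S_{t,t'}^{-1}$, with the sum over the block. For small $b$ we have $H(\theta)\succeq(1-\epsilon)H(\theta_*)$. Orthogonality of least-squares residuals then gives
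$$
h\sum|u_n+K_\theta x_n|_H^2\ge(1-\epsilon)^2(t'-t)\,\mathbf 1_{\mathcal E}\|\widetilde K-K_\theta\|_{\theta_*}^2. \tag{21}
$$

Condition on the policy's seed. Let $\mathcal S_a$ be the derivative in $s_a$ of the log joint density of $s$ and the observations up to $t'$. By (4), it is the prior score plus $\sum_j\varepsilon_j^\top\bar\Sigma^{-1}\Delta_az_j$. The matrix $\bar{\mathbb E}\,\mathcal S\mathcal S^\top$ has largest eigenvalue $\mathcal I(t')$.

The prior vanishes on the boundary of its support. Integration by parts in $s$ gives
$$
\bar{\mathbb E}\Big[\mathbf 1_{\mathcal E}\Big\langle\widetilde K-K_\theta,\sum_a\mathcal S_aZ_a\Big\rangle_{\theta_*}\Big]
=\bar{\mathbb E}\Big[\mathbf 1_{\mathcal E}\sum_a\langle\partial_{s_a}K_\theta,Z_a\rangle_{\theta_*}\Big]\ge(1-\epsilon)^2\gamma,
$$
where the inequality holds for small $b$. Also $\bar{\mathbb E}\|\sum_a\mathcal S_aZ_a\|_{\theta_*}^2\le\gamma\mathcal I(t')$. Apply Cauchy–Schwarz and then (21). ∎

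### C.2 Proof of Theorem 3

**Step 1: A weakly observed direction.** Write $K_*=K_{\theta_*}$. Choose a unit vector $v\in\mathbb R^m$ with $\eta|K_*^\top v|^2=\lambda_{\theta_*}$, and any unit vector $e\in\mathbb R^d$. Take
$$
p=1,\qquad \Delta_1=ev^\top[K_*\;\,I],\qquad b=c\sqrt\mu,
$$
with $c$ small enough that the prior lies in the stated ball. By (13) and continuity, $\gamma\ge c$ for small $h_0$. By choosing $h_0$ and $T_0$, we can make $\mu$ smaller than any prescribed constant.

We may assume that $\operatorname{Reg}_\theta(T)\le\sqrt T$ on the support, since $\Psi\le\sqrt T$. Then (16) gives $\mathcal L_\theta(T/2)\le M:=2\sqrt T$.

**Step 2: Information.** Within period $n$,
$$
v^\top(u_n+K_*X_{j\delta})=v^\top(u_n+K_\theta x_n)+v^\top(K_*-K_\theta)x_n+v^\top K_*(X_{j\delta}-x_n).
$$
Here $\|K_*-K_\theta\|^2\le C\mu$ and
$$
\mathbb E|X_{j\delta}-x_n|^2\le C\eta\,(1+\mathbb E|x_n|^2+\mathbb E|u_n|^2).
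$$
For $1\le t\le T/2$, (17) and the definition of $\mathcal L_\theta$ give $h\sum_{nh<t}\mathbb E(|x_n|^2+|u_n|^2)\le C(t+M)$. Hence
$$
\mathcal I(t)\le C(M+\mu t+\mu^{-1})\le C(\sqrt T+\mu t). \tag{22}
$$

**Step 3: Summation over scales.** Let $y=\mu\sqrt T\ge1$, and let $\tau$ be the smallest multiple of $h$ that is at least $\sqrt T/(8\mu)$. Then $\tau\le T/(4y)$. The blocks
$$
[2^{i-1}\tau,2^i\tau),\qquad 1\le i\le\lfloor\log_2(2y)\rfloor,
$$
lie in $[0,T/2]$. Their lengths exceed $C_{1/2}(1+M)$ because $\mu$ is small. At their endpoints, (22) gives $\mathcal I(t)\le C\mu t$.

By Lemma 8, each block contributes at least $c/\mu$. Summing and applying (16),
$$
\bar{\mathbb E}\operatorname{Reg}_\theta(T)\ge c\mu^{-1}\log(1+y)-C.
$$
The last constant is absorbed because $\mu$ is small. Since $y=1+\lambda_{\theta_*}\sqrt T$, we have $\mu^{-1}\log(1+y)\asymp\Psi(\lambda_{\theta_*},T)$. ∎

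## Appendix D. Proof of the Exact Coefficient

We prove Theorem 5.

**Step 1: Excitation without probing.** Choose a closed ball $\mathcal B$ about $K_{\theta_*}$, of radius at most $r_0/2$, whose elements have full row rank. Restrict $\theta$ so that $K_\theta$ lies in the concentric ball of half that radius.

Suppose $u_n=-Kx_n$, where $K\in\mathcal B$ is $\mathcal F_{n-1}$-measurable. Since $k\ge2$,
$$
z_{nk+1}=\big((A_\delta-B_\delta K)x_n+\varepsilon_{nk},\ -Kx_n\big).
$$
For $v=(v_1,v_2)$, it follows that
$$
\operatorname{Var}(v^\top z_{nk+1}\mid\mathcal F_{n-1})\ge c|v_1|^2+c\big|(A_\delta-B_\delta K)^\top v_1-K^\top v_2\big|^2\ge c|v|^2. \tag{23}
$$
In particular, $G\succ0$.

**Step 2: The policy and its error.** Start with $K_{\theta_*}$. At periods $n=i^2$, $i\ge1$, fit $\widehat D$ on all past data. Until the next fit, apply the projection $K_i$ of $\mathcal K(\widehat D)$ onto $\mathcal B$. Use $K_{\theta_*}$ if $\mathcal K(\widehat D)$ is undefined. All estimates below are uniform in $\theta$.

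By (15), the regressors have bounded moments of every order. Inequality (23) applies whenever $n$ is not a square. The centered terms
$$
z_{nk+1}z_{nk+1}^\top-\mathbb E[z_{nk+1}z_{nk+1}^\top\mid\mathcal F_{n-1}]
$$
form martingale difference sequences along even and odd $n$. Burkholder's inequality gives $\mathbb P(V_{0,t}\not\succeq ctI)\le C_pt^{-p}$ for every $p$. It also gives $\|M_t\|_{L^p}\le C_p\sqrt t$ for $M_t=\sum_{j\delta<t}\varepsilon_jz_j^\top$.

With $t=i^2h$, equation (5) and boundedness of $\mathcal B$ imply $\|K_i-K_\theta\|_{L^p}\le C_pt^{-1/2}$. Hence $\mathcal L_\theta(t)=O(\log t)$, and (17) yields $V_{0,t}/t\to G$ in $L^1$. Consequently,
$$
\sqrt t\,(K_i-K_\theta)-\mathcal K'[t^{-1/2}M_tG^{-1}]\longrightarrow0
$$
in probability. The moment bounds upgrade this to $L^2$. The covariance of $\operatorname{vec}M_t$ is $\mathbb EV_{0,t}\otimes\bar\Sigma$, so
$$
t\,\mathbb E\|K_i-K_\theta\|_\theta^2\longrightarrow c^\star(\theta).
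$$

**Step 3: Proof of (i).** The gain is constant for $2i+1$ periods. Exponential stability and smoothness of the stationary covariance give
$$
\sum_{n=i^2}^{(i+1)^2-1}\mathbb E[x_nx_n^\top\mid\mathcal F_{i^2}]=(2i+1)\big(S+O(\|K_i-K_\theta\|)\big)+O(1+|x_{i^2}|^2).
$$
These periods therefore contribute $(c^\star(\theta)+o(1))(2i+1)/i^2$ to $\mathcal L_\theta$. Summing over $i\le\sqrt{T/h}$ proves (i), since the terminal term in (16) is bounded.

**Step 4: Proof of (ii).** The upper bound follows from (i) and continuity of $c^\star$. The lower bound follows from (16) if $c^\star(\theta_*)=0$, so assume it is positive.

In Lemma 8 take $\Delta_a=\bar\Sigma^{1/2}E_aG^{-1/2}$ at $\theta_*$, where the $E_a$ form the standard matrix basis. Then $\gamma=c^\star(\theta_*)$. Fix $\epsilon>0$, and choose $b$ small enough for the lemma and for the prior to lie in the $\rho$-ball.

We may restrict attention to policies with regret at most $(\gamma+1)\log T$ on that ball. By (16), we can take $M=O(\log T)$. After decreasing $b$, (17) and continuity of $G$ give, for large $T$,
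$$
\mathcal I(t)\le(1+\epsilon)t\qquad(\log^2T\le t\le T/2).
$$
Divide this range, apart from end pieces, into blocks with $1+\epsilon/2\le t'/t\le1+\epsilon$. Each block contributes at least
$$
(1-\epsilon)^6(1+\epsilon)^{-2}\,\gamma\log(t'/t).
$$
The logarithms sum to $(1-o(1))\log T$. Apply (16) and let $\epsilon\downarrow0$.

**Step 5: Proof of (iii).** The uniform setting applies with $\Theta=\{\theta_*\}$, so the hypotheses hold for small $h$. By (7), the period-averaged stationary second moment of $(X,\eta^{-1/2}(u+K_{\theta_*}X))$ converges to $\operatorname{diag}(S,\tfrac12K\Sigma K^\top)$. The error is $O(\sqrt h)$ uniformly in $k\ge2$, as in (18). Undoing this change of variables gives
$$
\eta G^{-1}\longrightarrow2[K\;\,I]^\top(K\Sigma K^\top)^{-1}[K\;\,I].
$$
Thus $\sqrt\eta$ times the Gaussian matrix in (10) has the limiting covariance of $\Delta[K\;\,I]$, where
$$
\Delta=\sqrt2\,\Sigma^{1/2}\,\Xi'\,(K\Sigma K^\top)^{-1/2}
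$$
and $\Xi'$ is a standard Gaussian $d\times m$ matrix. By (13), $\eta c^\star\to\mathbb E\operatorname{tr}(P\Delta R^{-1}\Delta^\top PS)$, which equals the right side of (11). ∎

## Appendix E. Proof of the Nonlinear Guarantee

We prove Theorem 6. Write $b_\theta(x,u)=f(x)+g(x)u$, and let $\|\cdot\|_2$ be the $L^2(\mathbb T^d)$ norm.

We use the bounds of Aronson (1968). For unit diffusion and bounded drift on $\mathbb R^d$, the transition density at time $t\le1$ lies between $C^{-1}t^{-d/2}e^{-C|x-y|^2/t}$ and $Ct^{-d/2}e^{-|x-y|^2/(Ct)}$. The constant depends only on $d$ and the drift bound.

In particular, held-input transition densities on the torus are bounded above and below for times in $[h/2,h]$. The Bellman operator is therefore a contraction in oscillation, and there are $J$ and a bounded $V$ with
$$
V(x)+hJ=\min_{u\in U}\mathcal Q(x,u),\qquad
\mathcal Q(x,u)=h|u|_R^2+\mathbb E_{x,u}\Big[\int_0^hq(X_t)\,dt+V(X_h)\Big].
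$$
Normalize $V(0)=0$.

**Step 1: Strong convexity for short holds.** Constants in this step do not depend on $h$. Start two copies at $x$ and $y$. Give both the inputs that are optimal for the first, and couple their Brownian motions by reflection until they meet (Lindvall and Rogers, 1986).

The distance $\varrho$ between their lifts satisfies $d\varrho\le C\,dt+2\,dW'$ for a scalar Brownian motion $W'$. Whenever it reaches $\sqrt d$, change one lift to reduce it to at most $\sqrt d/2$. For a sufficiently large constant $a$, the process $1-e^{-a\varrho}$ has drift at most $-c$ and only downward jumps. The mean coupling time is thus at most $C|x-y|$. Iterating the Bellman equation along both copies gives $|V(x)-V(y)|\le C|x-y|$.

Set $\Phi=\int_0^hq(X_t)\,dt+V(X_h)-V(x)$ and $N=\int_0^hg(X_t)^\top dW_t$. Differentiating the Girsanov density gives
$$
\nabla_u^2\mathcal Q=2hR+\mathbb E\big[\Phi\,(NN^\top-\langle N\rangle)\big]=2hR+O(h^{3/2}),
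$$
because $\|\Phi\|_{L^2}\le C\sqrt h$. For small $h$, $\mathcal Q(x,\cdot)$ is uniformly strongly convex, so $\pi_\theta$ is unique. We now fix $h$ and let constants depend on it.

**Step 2: The loss of a wrong model is quadratic.** For $\theta,\theta'\in\mathcal M$, mark the objects of $\theta'$ with primes. We claim that
$$
\int_{\mathbb T^d}\big[\mathcal Q(x,\pi'(x))-\mathcal Q(x,\pi(x))\big]dx\le C\|\theta'-\theta\|_2^2 . \tag{24}
$$

Put $\beta=b_{\theta'}-b_\theta$, and interpolate linearly between the models with parameter $a\in[0,1]$. The derivative of the log Girsanov density in $a$ is $\int\beta^\top dW$. Its gradient in $u$ is $\int g_a^\top dW$. Its mixed derivative is $\int(g'-g)^\top dW-\int g_a^\top\beta\,dt$. By Itô's isometry and Cauchy–Schwarz, every bounded path functional $\Phi$ satisfies
$$
\big|(\mathbb E_{x,u}-\mathbb E'_{x,u})\Phi\big|+\big|\nabla_u(\mathbb E_{x,u}-\mathbb E'_{x,u})\Phi\big|\le C\|\Phi\|_\infty\,\rho(x), \tag{25}
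$$
where
$$
\rho(x)^2=\sup_{a,u}\mathbb E^a_{x,u}\int_0^h|\theta'-\theta|^2(X_t)\,dt.
$$
The Gaussian upper bound gives $\|\rho\|_2\le C\|\theta'-\theta\|_2$.

Let $Y=V-V'$. The number $\min_u\mathcal Q-\min_u\mathcal Q'$ lies between the values of $\mathcal Q-\mathcal Q'$ at $\pi(x)$ and $\pi'(x)$. By (25),
$$
Y=\bar PY+\psi+\text{constant},\qquad |\psi|\le C\rho,
$$
where $\bar P(x,\cdot)$ is a mixture of two held-input kernels. Its density lies in $[c,C]$. Applying $\bar P$ once more gives
$$
\operatorname{osc}(\bar PY)\le(1-c)\operatorname{osc}(\bar PY)+C\|\psi\|_2.
$$
Hence $Y$ is within $C\|\rho\|_2$ of a constant in $L^2$. Since $\nabla_u\mathbb E_{x,u}Y(X_h)=\mathbb E[Y(X_h)N]$, we obtain
$$
\chi(x):=\sup_u|\nabla_u(\mathcal Q-\mathcal Q')(x,u)|\le C(\rho(x)+\|\rho\|_2).
$$
Strong convexity and optimality of $\pi'$ for $\mathcal Q'$ now give
$$
c|\pi'-\pi|^2\le\mathcal Q(x,\pi')-\mathcal Q(x,\pi)\le\chi(x)\,|\pi'-\pi|.
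$$
The middle term is therefore at most $C\chi(x)^2$. Integrating proves (24).

**Step 3: The learner.** We use tempered likelihood weights, as in Zhang (2006), on an $\epsilon$-dense subset of size $\mathsf N(\epsilon)$. Define
$$
\ell_n(\theta')=\int_{nh}^{(n+1)h}\Big(\tfrac12|b_{\theta'}(X_t,u_n)|^2dt-b_{\theta'}(X_t,u_n)^\top dX_t\Big).
$$
Choose $u_0$ arbitrarily. For $n\ge1$, let $w_n(\theta')$ be proportional to $\exp(-\frac12\sum_l\ell_l(\theta'))$, where $l$ ranges over the positive integers $n-2,n-4,\dots$. These weights are $\mathcal F_{n-1}$-measurable.

Let $\widehat\theta_n$ be a net element closest in $L^2$ to the weighted mean, and apply $u_n=\pi_{\widehat\theta_n}(x_n)$. The bias–variance decomposition gives
$$
\|\widehat\theta_n-\theta\|_2^2\le2d_n,\qquad d_n:=\sum_{\theta'}w_n(\theta')\|\theta'-\theta\|_2^2. \tag{26}
$$

**Step 4: Holding provides coverage.** Fix $\theta'$ in the net. Let $I_n=\int|\beta|^2dt$ and $M_n=\int\beta^\top dW$ over period $n$. Then
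$$
e^{-(\ell_n(\theta')-\ell_n(\theta))/2}=e^{M_n/2-I_n/8}\,e^{-I_n/8}.
$$
The first factor changes the drift in period $n$ to $(b_\theta+b_{\theta'})/2$. Denote expectation under the changed law by $\widetilde{\mathbb E}$.

Given $\mathcal F_{n-1}$, the pair $(x_n,X_{nh+s})$ has joint density bounded below for $s\in[h/2,h]$. The input depends on the first coordinate, while the drift is evaluated at the second. By (12),
$$
\widetilde{\mathbb E}[I_n\mid\mathcal F_{n-1}]\ge c\iint\big|(f'-f)(y)+(g'-g)(y)\,\pi_{\widehat\theta_n}(x)\big|^2dx\,dy\ge c\sigma\|\theta'-\theta\|_2^2 .
$$
Since $I_n$ is bounded,
$$
\mathbb E\big[e^{-(\ell_n(\theta')-\ell_n(\theta))/2}\mid\mathcal F_{n-1}\big]\le1-c\|\theta'-\theta\|_2^2. \tag{27}
$$

**Step 5: Summation.** Let $\mathcal Z_n$ be the average over the net of $\exp(-\frac12\sum_l(\ell_l(\theta')-\ell_l(\theta)))$, with the same indices $l$ as in $w_n$. By (27) and Jensen's inequality,
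$$
\mathbb E\log(\mathcal Z_{n+2}/\mathcal Z_n)\le-c\,\mathbb Ed_n.
$$
Retaining only a net element within $\epsilon$ of $\theta$ gives $\mathbb E\log\mathcal Z_n\ge-\log\mathsf N(\epsilon)-CT\epsilon^2$ up to the horizon. Telescoping over each parity yields
$$
\sum_{1\le n<T/h}\mathbb Ed_n\le C\big(\log\mathsf N(\epsilon)+T\epsilon^2\big).
$$

By the Bellman equation, regret equals $\sum_n\mathbb E[\mathcal Q(x_n,u_n)-\mathcal Q(x_n,\pi_\theta(x_n))]+O(1)$. For $n\ge1$, the conditional density of $x_n$ given $\mathcal F_{n-1}$ is bounded above. By (24) and (26), the $n$th summand is at most $C\,\mathbb Ed_n$. This proves the theorem. ∎
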